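\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Linear-quadratic games between graphon teams on arbitrary horizons:\\ compact perturbations and two sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-14mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.} The operator-valued Riccati equations of the two-team graphon game of Xu, Gou and Huang are known to be solvable when the horizon is short, or when the coupling is small in terms of the horizon. Let $\rho_1,\rho_2$ be the normalized cross control weights. We prove that the equations are solvable for all horizons, graphons and remaining coefficients if and only if $\rho_1,\rho_2\ge0$ and $\rho_1\rho_2\le9$. Existence follows from a theorem valid on every real Hilbert space: for bounded coefficients, nonnegative costs and cross weights in this range, the lifespan of the Riccati system is invariant under compact perturbations of the data. An example with time-dependent coefficients shows that in infinite dimensions this lifespan can be finite even with zero cross weights. For cross weights of either sign with $\rho_1\rho_2<16$, and under a stability condition on each team, we prove solvability whenever the drift coupling is below a bound independent of the horizon. The constant $16$ is optimal.
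\\[2mm]
{\bf 2020 Mathematics Subject Classification:} 91A15, 49N70, 49N10, 34G20.
\end{minipage}
\end{center}

\section{Introduction}
Fix a horizon $T>0$ and a complete probability space, and put $\cH=L^2[0,1]$. Throughout, $i\in\{1,2\}$ labels a team and $j=3-i$ labels its opponent. In the model of Xu, Gou and Huang \cite{XGH}, agent $\alpha\in[0,1]$ of team $i$ has the dynamics
\begin{equation}\label{dyn}
\begin{split}
dx^i(t,\alpha)=\Big\{&A_ix^i(t,\alpha)+B_iu^i(t,\alpha)+D_i\int_0^1M_i(\alpha,\beta)x^i(t,\beta)d\beta\\
&+\varepsilon F_i\int_0^1x^j(t,\beta)d\beta\Big\}dt+\sigma_idW^i(t,\alpha).
\end{split}
\end{equation}
The graphons $M_i:[0,1]^2\to[-1,1]$ are symmetric and measurable, and the other coefficients are real constants. The noises $W^1,W^2$ are independent $\cH$-valued Wiener processes with trace-class covariances $\mathbf Q_1,\mathbf Q_2$. We also write $M_i$ for the integral operator with kernel $M_i$. Team $i$ has the cost
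\[
J^i=\frac12E\int_0^T\Big\{\bar Q_i\|(I-\Gamma_iM_i)x^i_t\|^2+R_{ii}\|u^i_t\|^2+\varepsilon R_{ij}\|u^j_t\|^2\Big\}dt+\frac12E\,\bar Q_{if}\|x^i_T\|^2,
\]
with $\bar Q_i,\bar Q_{if}\ge0$, $R_{ii}>0$ and $\Gamma_i,R_{ij}\in\R$. A control is admissible if it is square integrable and progressively measurable for the filtration of $(W^1,W^2)$. The equilibrium constructed in \cite{XGH} is of the following feedback type.

\begin{problem}\label{prob}
Find $\Theta_1,\Theta_2\in C([0,T];\mathcal L(\cH^2,\cH))$ with the following property. For each $i$ and each initial time and state, if team $j$ uses the law $u^j=\Theta_jx$, where $x=(x^1,x^2)$, then $u^i=\Theta_ix$ minimizes the remaining cost of team $i$ over all admissible controls.
\end{problem}

The parameter $\varepsilon$ enters only through the drift couplings and the normalized cross weights
\[
\varphi_i=\varepsilon F_i,\qquad \rho_i=\varepsilon R_{ij}/R_{jj}.
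\]
Problem \ref{prob} leads to two coupled operator-valued Riccati equations. The main theorem of \cite{XGH} (Theorem 3.2 there) solves them for $|\varepsilon|\le\varepsilon_0$, where $\varepsilon_0$ comes from continuous dependence on a parameter and depends on $T$ and on the data. For $\varepsilon=1$, that paper obtains a solution on a short interval.

Global solvability of such equations has mostly been studied for matrices. Papavassilopoulos and Cruz \cite{PC} and Freiling et al.\ \cite{FJA} gave sufficient conditions, and Sun and Yong \cite{SY} characterized closed-loop equilibria by Riccati equations. Weakly coupled finite-dimensional games are treated in \cite{BS,Muk}. Cirant and Redaelli \cite{CR} obtained estimates for many players with mean-field-like interactions. Redaelli \cite{Red} made such estimates uniform in the horizon under strong displacement monotonicity, when the number of players is large. Fiechtner and Blanchet \cite{FB} proved global solvability for a particular trading game. Work in Hilbert spaces includes mean field games \cite{FGG,LF} and mixed $H_2/H_\infty$ games \cite{SZMT}. We know of no result in this literature that removes the smallness assumption of \cite{XGH} or makes it independent of $T$.

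We improve the theorem of \cite{XGH} in both of these directions.

First, no smallness is needed if $\rho_1,\rho_2\ge0$ and $\rho_1\rho_2\le9$, and for every other pair of weights some game has no solution (Theorem \ref{main}). The main tool is Theorem \ref{weyl}, which concerns two-player games on an arbitrary real Hilbert space with bounded coefficients, nonnegative costs and cross weights in this range. It says that the solution can blow up only if its essential norm does. Compact terms, such as graphon interactions of any size, therefore do not affect the lifespan. The essential norm can indeed blow up, even with zero cross weights, if the coefficients depend on time (Proposition \ref{counter}).

Second, let each team satisfy a stability condition, and let $\rho_1,\rho_2$ have any signs with $\rho_1\rho_2<16$. Then one smallness bound on $\varphi_1,\varphi_2$ works for all horizons, and $16$ is the best constant (Theorem \ref{unif}). In particular, under that condition $\varepsilon_0$ can be chosen independently of $T$.

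Section 2 relates Problem \ref{prob} to the lifespan of the Riccati system. Sections 3 and 4 contain the two existence results and their sharpness. Section 5 lists the questions left open.

\section{Two-team Nash equilibrium}
Let $\bar M$ be the orthogonal projection of $\cH$ onto the constants. The operators $M_1,M_2,\bar M$ are self-adjoint and Hilbert--Schmidt, with spectra in $[-1,1]$. On $\cH^2$, equation \eqref{dyn} becomes $dx=(\bA x+\bB_1u^1+\bB_2u^2)dt+\mathbf\Sigma dW$, where $W=(W^1,W^2)$ has covariance $\mathbf Q=\mathbf Q_1\oplus\mathbf Q_2$, $\mathbf\Sigma=\sigma_1I\oplus\sigma_2I$, and
\[
\bA=\begin{pmatrix}A_1I+D_1M_1&\varphi_1\bar M\\ \varphi_2\bar M&A_2I+D_2M_2\end{pmatrix},\quad
\bB_1=\begin{pmatrix}B_1I\\0\end{pmatrix},\quad \bB_2=\begin{pmatrix}0\\B_2I\end{pmatrix}.
\]
Put $s_i=B_i^2/R_{ii}$ and
\begin{equation}\label{data}
\begin{aligned}
S_1&=s_1I\oplus0,& C_1&=\rho_1S_2,& Q_1&=\bar Q_1(I-\Gamma_1M_1)^2\oplus0,& G_1&=\bar Q_{1f}I\oplus0,\\
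S_2&=0\oplus s_2I,& C_2&=\rho_2S_1,& Q_2&=0\oplus\bar Q_2(I-\Gamma_2M_2)^2,& G_2&=0\oplus\bar Q_{2f}I.
\end{aligned}
\end{equation}
A prime denotes differentiation in the remaining time $\tau=T-t$. The Riccati system is
\begin{equation}\label{ric}
\left\{
\begin{aligned}
&P_i'=P_i\bA_P+\bA_P^*P_i+Q_i+P_iS_iP_i+P_jC_iP_j,\qquad P_i(0)=G_i,\\
&\bA_P=\bA-S_1P_1-S_2P_2 .
\end{aligned}\right.
\end{equation}
It is the system of \cite{XGH}, whose unknowns are $\Pi^i(t)=\frac12P_i(T-t)$.

We also consider \eqref{ric} with \emph{general data} on a real Hilbert space $X$. This means that $\bA,S_i,C_i,Q_i:[0,\infty)\to\mathcal L(X)$ are norm continuous, $G_i\in\mathcal L(X)$, and all of these except $\bA$ are self-adjoint. The right-hand side is bounded, and Lipschitz in $P$, on bounded sets. Hence there is a unique maximal $C^1$ solution, which is self-adjoint, on an interval $[0,\tau_*)$. It is unbounded if $\tau_*<\infty$. We call $\tau_*$ the \emph{lifespan}.

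The next statement is standard. Sufficiency is in \cite{XGH}, and the matrix analogue of the equivalence is in \cite{SY}.

\begin{proposition}\label{verif}
Problem \ref{prob} has a solution if and only if $T<\tau_*$. The solution is then unique and equals $\Theta_i(t)=-R_{ii}^{-1}\bB_i^*P_i(T-t)$, and the costs from $x_0$ are
\[
J^i=\frac12\langle P_i(T)x_0,x_0\rangle+\frac12\int_0^T\tr\big(P_i(\tau)\mathbf{\Sigma Q\Sigma}^*\big)d\tau .
\]
\end{proposition}
\begin{proof}
Given $\Theta_1,\Theta_2$, put $\bA_\Theta=\bA+\bB_1\Theta_1+\bB_2\Theta_2$ and solve the linear equations
\[
-\frac{d}{dt}\hat P_i=\hat P_i\bA_\Theta+\bA_\Theta^*\hat P_i+Q_i+R_{ii}\Theta_i^*\Theta_i+\varepsilon R_{ij}\Theta_j^*\Theta_j,\qquad \hat P_i(T)=G_i .
\]
Let $\Xi_i=R_{ii}\Theta_i+\bB_i^*\hat P_i$. Any admissible control can be written as $u^i=\Theta_ix+v$ with $v$ admissible. By It\^o's formula, its cost from $(t,x)$ against $\Theta_j$ is
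\[
\frac12\langle\hat P_i(t)x,x\rangle+\frac12\int_t^T\tr(\hat P_i\mathbf{\Sigma Q\Sigma}^*)ds+E\int_t^T\Big\{\langle\Xi_ix_s,v_s\rangle+\frac12R_{ii}\|v_s\|^2\Big\}ds .
\]
Thus $v=0$ is optimal if $\Xi_i=0$. Conversely, suppose that $v=0$ is always optimal. Taking $v=v_0\mathbf 1_{[t,t+h]}$, dividing by $h$ and letting $h\downarrow0$ gives $\langle\Xi_i(t)x,v_0\rangle+\frac12R_{ii}\|v_0\|^2\ge0$ for all $x,v_0$. Hence $\Xi_i=0$. Finally, $\Xi_1=\Xi_2=0$ holds exactly when $\hat P_i(T-\tau)$ solves \eqref{ric} and $\Theta_i$ has the stated form.
\end{proof}

We record two facts about \eqref{ric}. Define $\Phi$ by $\partial_\tau\Phi(\tau,\sigma)=\bA_P(\tau)^*\Phi(\tau,\sigma)$ and $\Phi(\sigma,\sigma)=I$. A solution of $Z'=Z\bA_P+\bA_P^*Z+L$ satisfies
\begin{equation}\label{voc}
Z(\tau)=\Phi(\tau,0)Z(0)\Phi(\tau,0)^*+\int_0^\tau\Phi(\tau,\sigma)L(\sigma)\Phi(\tau,\sigma)^*d\sigma .
\end{equation}
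In particular, $P_i\ge0$ whenever $S_i,C_i,Q_i,G_i\ge0$. Also, for $\theta>0$ the substitution
\begin{equation}\label{scale}
(P_1,S_1,C_1,C_2,Q_1,G_1)\mapsto(\theta P_1,\theta^{-1}S_1,\theta C_1,\theta^{-2}C_2,\theta Q_1,\theta G_1)
\end{equation}
preserves \eqref{ric} and its lifespan. It preserves the form \eqref{data}, with $(\rho_1,\rho_2)$ replaced by $(\theta\rho_1,\rho_2/\theta)$.

\section{Existence of solutions for arbitrary drift coupling}
Our first result determines the cross weights for which no further assumption is needed.

\begin{theorem}\label{main}
Consider the graphon data \eqref{data}.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{nine}
\varepsilon R_{12}\ge0,\qquad \varepsilon R_{21}\ge0,\qquad \varepsilon^2R_{12}R_{21}\le9R_{11}R_{22},
\end{equation}
that is, $\rho_1,\rho_2\ge0$ and $\rho_1\rho_2\le9$. Then $\tau_*=\infty$ for all graphons and all values of the other coefficients. Hence Problem \ref{prob} has a unique solution for every $T$.
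\item[(ii)] If \eqref{nine} fails, the other coefficients can be chosen so that $\tau_*<\infty$.
\end{itemize}
\end{theorem}

We deduce (i) from a result on general data. Let $\|\cdot\|_e$ denote the essential norm, that is, the distance to the ideal $\mathcal K(X)$ of compact operators. We use the following hypothesis.
\begin{itemize}
\item[(H)] $S_i,Q_i,G_i\ge0$ and $0\le C_i\le r_iS_j$ for $i=1,2$, with constants $r_1,r_2\ge0$ such that $r_1r_2\le9$.
\end{itemize}

\begin{theorem}\label{weyl}
Consider \eqref{ric} with general data satisfying {\rm(H)}.
\begin{itemize}
\item[(i)] If $\tau_*<\infty$, then $\|P_1\|_e+\|P_2\|_e$ is unbounded on $[0,\tau_*)$.
\item[(ii)] If a second set of data satisfies {\rm(H)} and differs from the first by compact operators at each time, then the two lifespans are equal.
\end{itemize}
\end{theorem}

The proof uses determinants on finite-dimensional subspaces, which we introduce first. Let $Z_1,Z_2\in\mathcal L(X)$ be self-adjoint with $Z_i\ge\gamma I$, $\gamma>0$, and put $Z=Z_1+Z_2$. For a cube root of unity $\zeta$, put $Z_{[\zeta]}=Z_1+\zeta Z_2$ on the complexification of $X$. Sums over $\zeta$ run over the three roots. With $N=Z^{-1/2}Z_1Z^{-1/2}$ we have $0\le N\le I$ and
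\[
Z_{[\zeta]}=Z^{1/2}\big(N+\zeta(I-N)\big)Z^{1/2}.
\]
Let $\sqrt\zeta$ be the square root with positive real part. Every point $z$ of the segment from $1$ to $\zeta$ satisfies $\frac12\le\re(z/\sqrt\zeta)\le|z|\le1$. By the spectral theorem, $Z_{[\zeta]}$ is invertible and
\begin{equation}\label{sector}
\|Z_{[\zeta]}^{-1}\|\le\gamma^{-1},\qquad |\langle Z_{[\zeta]}^{-1}v,v\rangle|\le2\langle Z^{-1}v,v\rangle,\qquad \re\big(\sqrt\zeta\,Z_{[\zeta]}^{-1}\big)\ge\tfrac12Z^{-1}.
\end{equation}
For a subspace $V\subset X$ of finite dimension $n$, choose a linear map $\xi:\R^n\to X$ with range $V$ and set
\[
\Psi(V)=\log\det(\xi^*\xi)-\frac13\sum_\zeta\log\big|\det\big(\xi^*Z_{[\zeta]}^{-1}\xi\big)\big|,\qquad \Psi(\{0\})=0 .
\]
The determinants are nonzero by \eqref{sector}, and $\Psi(V)$ does not depend on $\xi$. We also define
\[
Y_1=\frac13\sum_\zeta(1+3\zeta)Z_{[\zeta]}^{-1},\qquad Y_2=\frac13\sum_\zeta(3+\zeta)Z_{[\zeta]}^{-1}.
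\]
A superscript $\perp$ marks the same objects built from the compressions of $Z_1,Z_2$ to $V^\perp$. Inverses are then taken on $V^\perp$ and extended by zero on $V$. Put $w(V)=\|Z^\perp\|$, with $w(V)=0$ if $V=X$. We shall use the Schur complement identity
\begin{equation}\label{schur}
E_\zeta:=Z_{[\zeta]}^{-1}\xi\big(\xi^*Z_{[\zeta]}^{-1}\xi\big)^{-1}\xi^*Z_{[\zeta]}^{-1}=Z_{[\zeta]}^{-1}-\big(Z_{[\zeta]}^\perp\big)^{-1}.
\end{equation}
To check it, note that $y=(Z_{[\zeta]}^{-1}-E_\zeta)x$ satisfies $\xi^*y=0$, and that $Z_{[\zeta]}y-x$ lies in the complexification of $V$.

\begin{lemma}\label{det}
The following statements hold.
\begin{itemize}
\item[(a)] If $V\ne X$, then $\sup\{\Psi(\tilde V):\tilde V\supset V,\ \dim\tilde V=\dim V+1\}\ge\Psi(V)+\log(w(V)/2)$.
\item[(b)] If $m>\|Z\|_e$, then $\sup_V\{\Psi(V)-\log(2m)\dim V\}<\infty$.
\item[(c)] $Y_1,Y_2$ are real self-adjoint operators, and $Z^{-1}\le Y_i\le2Z_i^{-1}$.
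\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $v\in V^\perp$ be a unit vector. The block determinant formula, \eqref{schur}, and \eqref{sector} applied on $V^\perp$ give
\[
\Psi(V\oplus\R v)-\Psi(V)=-\frac13\sum_\zeta\log\big|\big\langle(Z_{[\zeta]}^\perp)^{-1}v,v\big\rangle\big|\ge-\log\big(2\langle(Z^\perp)^{-1}v,v\rangle\big).
\]
The infimum of $\langle(Z^\perp)^{-1}v,v\rangle$ over such $v$ is $1/w(V)$.

(b) There is a self-adjoint finite-rank operator at distance less than $m$ from $Z$. Its positive part $K$ satisfies $Z\le mI+K$. Take $\xi$ isometric. The Ostrowski--Taussky inequality \cite[Section 7.8]{HJ} states that $|\det H|\ge\det\re H$ for a complex matrix $H$ with positive definite Hermitian part $\re H$. Together with \eqref{sector} and $\xi^*Z^{-1}\xi\ge(\xi^*Z\xi)^{-1}$, it yields
\[
\Psi(V)\le n\log2+\log\det(\xi^*Z\xi)\le n\log(2m)+m^{-1}\tr K .
\]

(c) For $x,y>0$,
\[
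\frac13\sum_\zeta\frac1{x+\zeta y}=\frac{x^2}{x^3+y^3},\qquad \frac13\sum_\zeta\frac\zeta{x+\zeta y}=\frac{y^2}{x^3+y^3}.
\]
Hence $Y_1=Z^{-1/2}f(N)Z^{-1/2}$, where $f(x)=(x^2+3y^2)/(x^3+y^3)$ and $y=1-x$. Clearly $f\ge1$ on $(0,1)$. Moreover $f(x)\le2/x$, because
\[
2(x^3+y^3)-x(x^2+3y^2)=(x-y)^2(x+2y)\ge0 .
\]
This proves the claim for $Y_1$. For $Y_2$, exchange $x$ and $y$.
\end{proof}

We shall maximize $\Psi$ over subspaces of all finite dimensions, with a penalty per dimension that increases in time. Following volumes along a linear flow is a classical device in infinite-dimensional dynamics \cite{Tem}, and single test vectors are transported by the adjoint closed-loop flow in \cite{CR,Red}. The key estimate here is \eqref{growth}: the growth of $\Psi(V)$ is controlled by the size of $Z$ on $V^\perp$ alone.

\begin{proof}[Proof of Theorem \ref{weyl}]
(i) By \eqref{scale} we may take $r_1=r_2=3$. Suppose that $\tau_*<\infty$ and that $\|P_1\|_e,\|P_2\|_e$ are bounded on $[0,\tau_*)$. We show that $P_1,P_2$ are bounded, which is a contradiction.

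\emph{Step 1: majorants.} On $[0,\tau_*)$, define $Z_i$ by the linear equation
\[
Z_i'=Z_i\bA_P+\bA_P^*Z_i+L_i,\qquad Z_i(0)=G_i+I,\qquad L_i=Q_i+P_iS_iP_i+3P_jS_jP_j .
\]
By \eqref{voc}, $0\le P_i\le Z_i$ and $Z_i$ is invertible. Since $L_i\ge P_1S_1P_1+P_2S_2P_2$,
\begin{align*}
(Z_i^{-1})'&\le-\bA Z_i^{-1}-Z_i^{-1}\bA^*+\sum_{k=1}^2\big\{S_k-(I-P_kZ_i^{-1})^*S_k(I-P_kZ_i^{-1})\big\}\\
&\le-\bA Z_i^{-1}-Z_i^{-1}\bA^*+S_1+S_2 .
\end{align*}
As $Z_i^{-1}\ge0$, integration and Gronwall's lemma bound $\|Z_i^{-1}\|$ on $[0,\tau_*)$. The essential norm is a submultiplicative seminorm that is invariant under adjoints, so $\|\bA_P\|_e$ and $\|L_i\|_e$ are bounded. Gronwall's lemma then bounds $\|Z_i\|_e$. Thus there are constants $\gamma,m>0$ with
\[
Z_i(\tau)\ge\gamma I,\qquad \|Z(\tau)\|_e<m\qquad(0\le\tau<\tau_*).
\]
Write $\Psi_\tau$ and $w_\tau$ for the functions associated with $Z_1(\tau),Z_2(\tau)$.

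\emph{Step 2: transported subspaces.} Let $V(\tau)=\Phi(\tau,\sigma)V$, where $\dim V=n$. We claim that
\begin{equation}\label{growth}
\frac d{d\tau}\Psi_\tau(V(\tau))\le c_0\,n\,\big(1+w_\tau(V(\tau))\big),
\end{equation}
with $c_0$ independent of $V$, $n$, $\sigma$ and $\tau$.

Choose $\xi(\tau)$ with range $V(\tau)$ and $\xi'=\bA_P^*\xi$. Let $\pi$ be the orthogonal projection onto $V(\tau)$. Then
\[
(\log\det\xi^*\xi)'=\tr\big(\pi(\bA_P+\bA_P^*)\big),\qquad
\big(\xi^*Z_{[\zeta]}^{-1}\xi\big)'=-\xi^*Z_{[\zeta]}^{-1}(L_1+\zeta L_2)Z_{[\zeta]}^{-1}\xi .
\]
We have $L_1+\zeta L_2=Q_1+\zeta Q_2+(1+3\zeta)P_1S_1P_1+(3+\zeta)P_2S_2P_2$. Therefore \eqref{schur} gives
\begin{equation}\label{deriv}
\frac d{d\tau}\Psi_\tau(V(\tau))=\tr\big(\pi(\bA+\bA^*)\big)+\frac13\sum_\zeta\re\tr\big(E_\zeta(Q_1+\zeta Q_2)\big)+\sum_{k=1}^2\tr(S_kH_k),
\end{equation}
where
\[
H_k=P_k(Y_k-Y_k^\perp)P_k-P_k\pi-\pi P_k .
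\]
Each $E_\zeta$ has rank $n$ and norm at most $2/\gamma$. So the first two terms of \eqref{deriv} are at most a constant times $n$, and $H_k$ has rank at most $5n$.

Put $w=w_\tau(V(\tau))$ and $\pi^\perp=I-\pi$. By Lemma \ref{det}(c) and $0\le P_k\le Z_k$,
\[
P_kY_kP_k\le2P_kZ_k^{-1}P_k\le2P_k .
\]
If $V(\tau)=X$, this gives $H_k\le0$. Otherwise the same lemma on $V(\tau)^\perp$ gives $Y_k^\perp\ge w^{-1}\pi^\perp$, and so
\[
H_k\le P_k\pi^\perp+\pi^\perp P_k-w^{-1}P_k\pi^\perp P_k=w\pi^\perp-w^{-1}(P_k-wI)\pi^\perp(P_k-wI)\le wI .
\]
In both cases the positive part of $H_k$ has trace at most $5nw$. Since $S_k\ge0$, we get $\tr(S_kH_k)\le5nw\|S_k\|$. This proves \eqref{growth}.

\emph{Step 3: a nonincreasing function.} Put $w_0=4e^2m$, and choose $\tau_0\in[0,\tau_*)$ with $c_0(1+2w_0)(\tau_*-\tau_0)\le1$. For $\tau_0\le\tau<\tau_*$ define
\[
\ell(\tau)=\log(2m)+\frac{\tau-\tau_0}{\tau_*-\tau_0},\qquad U(\tau)=\sup_{\dim V<\infty}\big\{\Psi_\tau(V)-\ell(\tau)\dim V\big\}.
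\]
By Lemma \ref{det}(b), $0\le U(\tau)<\infty$. If $V$ comes within $1$ of the supremum, then Lemma \ref{det}(a) gives
\begin{equation}\label{near}
w_\tau(V)\le2e^{\ell(\tau)+1}\le w_0 .
\end{equation}

Fix $\tau_1\in(\tau_0,\tau_*)$. Let $\tau\in[\tau_0,\tau_1]$, let $V$ be as in \eqref{near}, and put $V(s)=\Phi(s,\tau)V$. If $y\perp V(s)$, then $\Phi(s,\tau)^*y\perp V$. Hence
\[
w_s(V(s))\le w_0\|\Phi(s,\tau)\|^2+\|Z(s)-\Phi(s,\tau)Z(\tau)\Phi(s,\tau)^*\|.
\]
By uniform continuity on $[\tau_0,\tau_1]^2$, there is $h>0$, independent of $\tau$ and $V$, such that $w_s(V(s))\le2w_0$ for $\max\{\tau_0,\tau-h\}\le s\le\tau$. On this interval $\Psi_s(V(s))-\ell(s)\dim V$ is nonincreasing, by \eqref{growth} and the choice of $\tau_0$. Thus $\Psi_\tau(V)-\ell(\tau)\dim V\le U(s)$. Taking the supremum over these $V$ gives $U(\tau)\le U(s)$. So $U$ is nonincreasing on $[\tau_0,\tau_1]$, and hence on $[\tau_0,\tau_*)$.

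Finally, Lemma \ref{det}(a) with $V=\{0\}$ yields
\[
\log\big(\|Z(\tau)\|/2\big)\le U(\tau)+\ell(\tau)\le U(\tau_0)+\log(2m)+1 .
\]
Since $0\le P_i\le Z$, the solution is bounded. This proves (i).

(ii) Let $\tilde P_i$ be the second solution, with lifespan $\tilde\tau_*$, and suppose that $\tau_*<\tilde\tau_*$. The images of the two solutions in the Banach algebra $\mathcal L(X)/\mathcal K(X)$ solve the same locally Lipschitz initial value problem. They therefore agree on $[0,\tau_*)$, and $\|P_i\|_e\le\|\tilde P_i\|$ is bounded there. This contradicts (i). The case $\tilde\tau_*<\tau_*$ is symmetric.
\end{proof}

We can now return to the graphon game.

\begin{proof}[Proof of Theorem \ref{main}]
(i) The data \eqref{data} satisfy (H). Replacing $M_1,M_2,\bar M$ by zero changes them by compact operators and preserves (H). The new data are $2\times2$ matrices acting pointwise on $L^2([0,1];\R^2)$. The essential norm vanishes on $\mathcal L(\R^2)$, so the matrix system has a global solution by Theorem \ref{weyl}(i). Acting pointwise, it solves the new operator system. Theorem \ref{weyl}(ii) gives $\tau_*=\infty$.

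(ii) Here $\varepsilon\ne0$, so we may choose $\varphi_i$ and $s_i>0$ freely. Take $A_i=D_i=\bar Q_i=0$, $\bar Q_{1f}=0$ and $\bar Q_{2f}=s_1=s_2=1$. The pairs of constant functions form a copy of $\R^2$ that reduces all the data. On it, let $l'=\bA^*l$ with $l(0)=(0,1)^\top$. By substitution and uniqueness, the restriction of $P_i$ is $p_i\,ll^\top$, where
\[
p_i'=-l_i^2p_i^2-2l_j^2p_1p_2+\rho_il_j^2p_j^2,\qquad p_1(0)=0,\quad p_2(0)=1 .
\]
Suppose that $\tau_*=\infty$. Since $l$ never vanishes, $p_1,p_2$ exist on $[0,\infty)$.

If a cross weight is negative, we may label the teams so that $\rho_1=-r<0$. Take $\varphi_1=0$ and any $\varphi_2\ne0$, so that $l=(\varphi_2\tau,1)^\top$. Then $p=-p_1$ satisfies $p(0)=0$, $p'(0)=r$ and
\[
p'=\varphi_2^2\tau^2p^2-2pp_2+rp_2^2\ge(\varphi_2^2\tau^2-r^{-1})p^2 .
\]
So $p>0$ for $\tau>0$, and $(1/p)'\le r^{-1}-\varphi_2^2\tau^2$. This forces $1/p$ to become negative, a contradiction.

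Otherwise $\rho_1,\rho_2>0$ and $\rho_1\rho_2>9$. By \eqref{scale} it suffices to treat $\rho_1=\rho_2=\rho>3$. Take $\varphi_1=\varphi_2=1$, so that $l=(\sinh\tau,\cosh\tau)^\top$. We have $p_i\ge0$ by \eqref{voc}, and $p=p_1+p_2>0$ by uniqueness. Moreover,
\[
p'=(\rho-1)(l_1^2p_1^2+l_2^2p_2^2)-2(l_1^2+l_2^2)p_1p_2\ge\Big(\frac{\rho-1}2l_1^2-l_2^2\Big)p^2=\Big(\frac{\rho-3}2\sinh^2\tau-1\Big)p^2 .
\]
Again $1/p$ becomes negative.
\end{proof}

\begin{remark}
The proof of (i) applies to all constant data on $L^2([0,1];\R^d)$ that satisfy {\rm(H)} and are sums of a matrix acting pointwise and a compact operator. The matrix parts inherit {\rm(H)}, as one sees by testing on $ve_n$, with $v\in\R^d$ and $(e_n)$ orthonormal in $\cH$, and letting $n\to\infty$. This covers vector-valued agents, pointwise coupling, and square-integrable interaction kernels between the teams in the drift, the inputs and the state costs.
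\end{remark}

Hypothesis (H) alone does not give global solvability in infinite dimensions.

\begin{proposition}\label{counter}
Let $X=\ell^2$, $\bA=Q_i=C_i=0$ and $G_i=I$. There are nonnegative $S_1,S_2\in C^\infty([0,\infty);\mathcal L(X))$ for which $\tau_*=1$.
\end{proposition}
\begin{proof}
On an interval where $S_j=0$ and $P_i$ is invertible, \eqref{ric} is equivalent to
\begin{equation}\label{move}
(P_i^{-1})'=S_i,\qquad (P_i^{-1}P_jP_i^{-1})'=0 .
\end{equation}
Thus a positive invertible pair continues across such an interval and stays positive and invertible. If $S_1,S_2$ are supported in a closed subspace, the compressions of $P_1,P_2$ to it also solve \eqref{ric}.

Choose closed subspaces $X=X_0\supset X_1\supset\cdots$, each of infinite codimension in the preceding one. Identify $X_k$ with $X_{k+1}\oplus X_{k+1}$, the first summand being $X_{k+1}$ itself. Then the matrices
\[
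a=\begin{pmatrix}1&0\\0&1/60\end{pmatrix},\qquad g=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix}
\]
act on $X_k$, and $0<a,g\le I$. Let $I_k=[\frac k{k+1},\frac{k+1}{k+2}]$. Suppose that at its left endpoint the compressions of $P_1,P_2$ to $X_k$ are $p_1I,p_2I$.

Let $k$ be even. On the first half of $I_k$ take $S_2=0$ and $\int S_1=p_1^{-1}(a^{-1}-I)$. On the second half take $S_1=0$ and $\int S_2=p_2^{-1}a^{-1}(g^{-1}-I)a^{-1}$. In each case the nonzero coefficient is the stated nonnegative operator, extended by zero on $X_k^\perp$, times a rescaled copy of a fixed smooth nonnegative bump function. By \eqref{move}, the compressions to $X_k$ change as follows:
\[
(p_1I,\ p_2I)\ \longrightarrow\ (p_1a,\ p_2a^2)\ \longrightarrow\ (p_1aga^{-1}ga,\ p_2aga).
\]
The upper left entries of the last pair show that the compressions to $X_{k+1}$ are $(4p_1I,\frac12p_2I)$. For odd $k$, exchange the roles of the players.

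Two consecutive steps double both $p_1$ and $p_2$. So the solution exists on $[0,1)$ and is unbounded. On $I_k$ we have $p_i^{-1}=O(2^{-k/2})$, and the derivative of order $r$ of $S_i$ has norm $O(k^{2r+2}2^{-k/2})$. Setting $S_i=0$ on $[1,\infty)$ therefore gives smooth coefficients.
\end{proof}

\section{Existence of solutions uniformly in the horizon}
We now allow negative cross weights, and products $\rho_1\rho_2>9$. Fix compact sets $K_i\subset[-1,1]$ containing the spectra of $M_i$. For $\mu\in K_i$ put
\[
\alpha_i(\mu)=A_i+D_i\mu,\qquad q_i(\mu)=\bar Q_i(1-\Gamma_i\mu)^2,\qquad \lambda_i=\sqrt{\alpha_i^2+s_iq_i}.
\]
The stability condition is the following.
\begin{itemize}
\item[(S)] For $i=1,2$ we have $B_i\ne0$, and $\lambda_i>0$ and $\lambda_i-\alpha_i+s_i\bar Q_{if}>0$ on $K_i$.
\end{itemize}
For example, (S) holds with $K_i=[-1,1]$, and so for all graphons at once, if $B_i\ne0$, $\bar Q_i,\bar Q_{if}>0$ and $A_i\Gamma_i+D_i\ne0$. Under (S), define
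\[
k_i=\frac{s_iq_i}{2\lambda_i},\qquad \theta_*=\max_{\mu\in K_1,\ \nu\in K_2}\frac{k_1(\mu)k_2(\nu)}{(\lambda_1(\mu)+\lambda_2(\nu))^2}.
\]
Since $0\le k_i\le\lambda_i/2$, we have $0\le\theta_*\le1/16$. Hence $\rho_1\rho_2<16$ always implies $\rho_1\rho_2\theta_*<1$.

\begin{theorem}\label{unif}
Consider the graphon data \eqref{data}.
\begin{itemize}
\item[(i)] Assume {\rm(S)}, and let $\mathcal R$ be a compact subset of $\{(\rho_1,\rho_2)\in\R^2:\rho_1\rho_2\theta_*<1\}$. There are $\delta,C>0$ such that, if $(\rho_1,\rho_2)\in\mathcal R$ and $|\varphi_1|+|\varphi_2|\le\delta$, then $\tau_*=\infty$ and
\[
\sup_{\tau\ge0}\|P_i(\tau)-P_i^0(\tau)\|_{\rm HS}\le C(|\varphi_1|+|\varphi_2|).
\]
Here $P^0$ is the solution for $\varphi_1=\varphi_2=0$, and it is bounded on $[0,\infty)$. The constants depend on the graphons only through $K_1,K_2$. In particular, there is $\varepsilon_0>0$ such that Problem \ref{prob} has a unique solution for all $|\varepsilon|\le\varepsilon_0$, all $T>0$ and all graphons with spectra in $K_1,K_2$.
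\item[(ii)] Let $\rho_1,\rho_2>0$ and $\rho_1\rho_2\ge16$. There are coefficients satisfying {\rm(S)} such that $\tau_*<\infty$ for all sufficiently small $\varphi_1=\varphi_2>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We compute the linearization at $P^0$ and apply the principle of linearized stability. All constants and limits below are uniform over $\mathcal R$ and over graphons with spectra in $K_1,K_2$.

Substitution gives $P_1^0=a_1(\tau,M_1)\oplus c_2(\tau,M_2)$ and $P_2^0=c_1(\tau,M_1)\oplus a_2(\tau,M_2)$. Here, with $y_i=s_ia_i-\alpha_i$,
\[
a_i'=2\alpha_ia_i-s_ia_i^2+q_i,\quad a_i(0)=\bar Q_{if},\qquad c_i'=-2y_ic_i+\rho_js_ia_i^2,\quad c_i(0)=0 .
\]
We have $y_i'=\lambda_i^2-y_i^2$, and $y_i(0)>-\lambda_i$ by (S). By compactness, $y_i$ is bounded and $y_i\to\lambda_i$ uniformly on $K_i$ as $\tau\to\infty$. Hence $a_i,c_i$ are bounded, and uniformly on $K_i$,
\begin{equation}\label{lim}
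s_i(\rho_ja_i-c_i)\ \longrightarrow\ \rho_j\Big(\lambda_i+\alpha_i-\frac{(\lambda_i+\alpha_i)^2}{2\lambda_i}\Big)=\rho_jk_i .
\end{equation}

Let $\mathcal E$ be the Hilbert space of pairs of self-adjoint Hilbert--Schmidt operators on $\cH^2$, and let $\varphi=|\varphi_1|+|\varphi_2|$, which we may assume positive. We solve for $\Delta=P-P^0$ in $\mathcal E$. Its equation is $\Delta'=\mathcal A(\tau)\Delta+\mathcal N(\tau,\Delta)$, $\Delta(0)=0$, where
\[
(\mathcal A\Delta)_i=\Delta_i\bA^0+\bA^0\Delta_i+(\rho_iP_j^0-P_i^0)S_j\Delta_j+\Delta_jS_j(\rho_iP_j^0-P_i^0)
\]
and $\bA^0=-\big(y_1(\tau,M_1)\oplus y_2(\tau,M_2)\big)$. The remainder $\mathcal N$ consists of the terms quadratic in $\Delta$ and those containing $\varphi_i\bar M$. It is locally Lipschitz on $\mathcal E$. Since $\|\bar M\|_{\rm HS}=1$,
\[
\|\mathcal N(\tau,\Delta)\|_{\mathcal E}\le N_0\big(\|\Delta\|_{\mathcal E}^2+\varphi(1+\|\Delta\|_{\mathcal E})\big)
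\]
for a constant $N_0$.

By \eqref{lim}, $\mathcal A(\tau)$ converges in $\mathcal L(\mathcal E)$ to an operator $\mathcal A_\infty$. Write
\[
\Delta_1=\begin{pmatrix}a&b\\b^*&c\end{pmatrix},\qquad\Delta_2=\begin{pmatrix}f&g\\g^*&d\end{pmatrix},\qquad \Lambda_i=\lambda_i(M_i),\qquad\hat k_i=k_i(M_i).
\]
The equation $\Delta'=\mathcal A_\infty\Delta$ reads
\begin{align*}
a'&=-\Lambda_1a-a\Lambda_1,& f'&=-\Lambda_1f-f\Lambda_1+\rho_2(\hat k_1a+a\hat k_1),\\
d'&=-\Lambda_2d-d\Lambda_2,& c'&=-\Lambda_2c-c\Lambda_2+\rho_1(\hat k_2d+d\hat k_2),\\
b'&=-\Lambda_1b-b\Lambda_2+\rho_1g\hat k_2,& g'&=-\Lambda_1g-g\Lambda_2+\rho_2\hat k_1b .
\end{align*}
In orthonormal eigenbases of $M_1$ and $M_2$, each row splits into $2\times2$ systems for the matrix entries. Those from the first two rows are triangular with negative diagonal. Those from the third row have the matrices
\[
\begin{pmatrix}-\lambda_1(\mu)-\lambda_2(\nu)&\rho_1k_2(\nu)\\ \rho_2k_1(\mu)&-\lambda_1(\mu)-\lambda_2(\nu)\end{pmatrix},\qquad\mu\in K_1,\ \nu\in K_2 .
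\]
These have negative trace, and their determinant is positive because $\rho_1\rho_2\theta_*<1$. All the $2\times2$ matrices thus lie in one compact set of Hurwitz matrices. Summing the squares of the entries gives $\|e^{\tau\mathcal A_\infty}\|\le N_1e^{-2\omega\tau}$ for some $N_1,\omega>0$.

By Gronwall's lemma, the evolution operator of $\mathcal A(\cdot)$ from $\sigma$ to $\tau\ge\sigma$ has norm at most
\[
N_1\exp\Big(-2\omega(\tau-\sigma)+N_1\int_\sigma^\tau\|\mathcal A(s)-\mathcal A_\infty\|ds\Big)\le N_2e^{-\omega(\tau-\sigma)} .
\]
With $N_3=N_0N_2/\omega$, the continuous function $m(\tau)=\max_{[0,\tau]}\|\Delta\|_{\mathcal E}$ therefore satisfies
\[
m\le N_3\big(m^2+\varphi(1+m)\big),\qquad m(0)=0 .
\]
If $(9N_3^2+3N_3)\varphi<2$, then $m$ cannot take the value $3N_3\varphi$. So $\Delta$ is global and $\|\Delta\|_{\mathcal E}\le3N_3\varphi$. For the last assertion, take for $\mathcal R$ a small closed disc about the origin and use Proposition \ref{verif}.

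(ii) The substitution \eqref{scale} preserves (S), so we may assume $\rho_1=\rho_2=\rho\ge4$. Take $A_i=D_i=\Gamma_i=0$ and $s_i=\bar Q_i=\bar Q_{if}=1$. Then (S) holds and $\theta_*=1/16$. Let $\varphi_1=\varphi_2=\varphi$ with $0<\varphi\le1/(2\sqrt\rho)$.

By symmetry and uniqueness, the restrictions of $P_1,P_2$ to pairs of constant functions are $\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}c&b\\b&a\end{smallmatrix}\right)$. With $h=(\rho-2)a-c$, their entries satisfy
\[
a'=1-a^2+2\varphi b+(\rho-2)b^2,\qquad b'=bh+\varphi(a+c),\qquad c'=\rho a^2-2ac-b^2+2\varphi b,
\]
and $(a,b,c)(0)=(1,0,0)$. Since $P_1\ge0$, we have $a,c\ge0$ and $b^2\le ac$. The second equation then gives $b\ge0$, and the first gives $a\ge1$. A direct computation yields
\begin{equation}\label{hid}
h'+2ah=2a'+\rho-4+2(\rho-5)\varphi b+(\rho-3)^2b^2\ge2a'+b^2-2\varphi b .
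\end{equation}

Put $\eta=1/(8\rho)$ and $z=h+\varphi^2-\eta b^2/a$, so that $z(0)>0$. Suppose that $z\ge0$ on $[0,\tau_1]$. On this interval $c\le(\rho-1)a$, and hence $b\le\sqrt\rho\,a$. It follows that
\begin{equation}\label{blow}
b'\ge\frac{\eta b^3}a-\varphi^2b+\varphi a\ge\frac{\eta b^3}a+\frac\varphi2 .
\end{equation}
Since $a''=-2aa'+2(\varphi+(\rho-2)b)b'$ and $a'(0)=0$, we also have $a'\ge0$ on $[0,\tau_1]$.

Now suppose that $\tau_1$ is the first zero of $z$. At $\tau_1$,
\[
-2ah\ge2\varphi^2-2\eta b^2,\qquad \frac{bb'}a\le\frac{\eta b^4}{a^2}+\rho\varphi b\le\eta\rho b^2+\rho\varphi b .
\]
We use \eqref{hid}, $a'\ge0$, and the inequality $b^2-2\varphi b+2\varphi^2\ge\frac13(b^2+\varphi^2)$ to get
\begin{align*}
z'(\tau_1)&\ge b^2-2\varphi b+2\varphi^2-2\eta b^2-2\eta^2\rho b^2-2\eta\rho\varphi b\\
&\ge\Big(\frac13-\frac1{16}-\frac1{128}-\frac18\Big)(b^2+\varphi^2)>0 .
\end{align*}
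This is impossible at a first zero. So \eqref{blow} and $a'\ge0$ hold on all of $[0,\tau_*)$. From $a'\ge0$ we obtain $a\le\sqrt\rho\,(1+b)$, and \eqref{blow} gives
\[
\tau_*\le\int_0^\infty\Big(\frac\varphi2+\frac{\eta b^3}{\sqrt\rho\,(1+b)}\Big)^{-1}db<\infty .\qedhere
\]
\end{proof}

\begin{remark}
Condition {\rm(S)} cannot simply be omitted. In the first example in the proof of Theorem \ref{main}(ii), take $R_{12}>0$, $F_1=0$ and $F_2\ne0$. Then $\tau_*<\infty$ for every $\varepsilon<0$. For these data the number $\varepsilon_0$ of \cite{XGH} must tend to zero as $T\to\infty$.
\end{remark}

\section{Conclusions and future work}
The game between two graphon teams has a linear feedback equilibrium for all horizons and all remaining coefficients exactly when $\rho_1,\rho_2\ge0$ and $\rho_1\rho_2\le9$. In this range compact perturbations that preserve (H) do not change the lifespan of the Riccati system. Under (S), a sufficiently weak drift coupling is allowed on all horizons whenever $\rho_1\rho_2<16$, and this can fail at $16$.

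Two questions remain open. Theorem \ref{unif} does not decide the case $\rho_1,\rho_2<0$ with $\rho_1\rho_2\theta_*\ge1$. Also, the coefficients in Proposition \ref{counter} depend on time, and we do not know whether constant bounded data satisfying (H) can have a finite lifespan.

\end{document}
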